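# Detectability of communities by exact modularity maximization in scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral argument suggests that modularity detects arbitrarily weak communities in scale-free networks precisely when the degree exponent γ is below 5/2. For optimal inference the corresponding exponent is 3. We prove that exact modularity maximization follows neither rule. We consider divisions into two groups of the symmetric two-community degree-corrected block model. The network size and then the average degree $c$ tend to infinity, and the strength of the communities is measured in units of $\sqrt c$. In this regime there is a sharp detectability threshold, and any heterogeneity of the expected degrees lowers it. The threshold is zero for $2<\gamma\le 13/5=2.6$ and positive for $\gamma>19/7\approx2.714$. More generally, for expected degrees bounded below by a multiple of $c$, it is zero if their moment of order $8/5$ is infinite and positive if their moment of order $12/7$ is finite.

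---

Many networks split into communities, groups of nodes that are better connected to each other than to the rest [1]. The most common way to find them is to maximize modularity [2], so one would like to know how weak communities can be before the best partition ceases to reflect them. Take two groups with average internal and external degrees $c_{in}$ and $c_{out}$, and write
$$c=c_{in}+c_{out},\qquad c_{in}-c_{out}=\lambda\sqrt c .$$
For Poissonian degrees and large $c$, optimal inference and the principal eigenvector of the modularity matrix both have threshold $\lambda=1$ [3,4].

Radicchi [5] argued that heterogeneous degrees lower the threshold, and that it disappears in scale-free networks with $\gamma<5/2$. His argument uses an ansatz for the principal eigenvector of graphs with prescribed degrees, together with the eigenvalue estimates of [6]. He suggested that the conclusions hold for any method of modularity maximization. Other considerations point to the exponent 3. The limit for optimal inference is set by the second moment of the degrees [7]. Also, a replica calculation for spin glasses on scale-free networks predicts that every ferromagnetic bias produces order when $\gamma<3$ [8].

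Rigorous work does not decide between these values. Consistency theorems for modularity [9] and for its convex relaxation [10] require a strong signal. Cut problems on graphs of large degree reduce to the Sherrington–Kirkpatrick (SK) model with a ferromagnetic term [11,12], whose threshold was predicted to be $\lambda=1$ in the homogeneous case [13]. Here we determine how hubs affect the threshold of the exact maximizer. Our main tool strengthens the argument by which Lopatto [14] excluded gaps in the Parisi measure of the SK model; see [15] for zero temperature.

Let $W$ be a random variable with $\mathbb EW=1$ and $W\ge w_0>0$. Each of $N$ nodes independently receives a weight $w_i$ distributed as $W$ and a uniform label $\tau_i=\pm1$. Given these, distinct nodes are joined independently with probabilities
$$p_{ij}=\min(1,\tilde p_{ij}),\qquad \tilde p_{ij}=\frac{w_iw_j}{N}\left(c+\lambda\sqrt c\,\tau_i\tau_j\right).\tag{1}$$
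The network is *scale-free with exponent* $\gamma>2$ if $\mathbb P(W>x)\asymp x^{1-\gamma}$ for large $x$.

Let $A$ be the adjacency matrix, $k=A\mathbf 1$ the degree vector, and $Q=A-kk^T/\sum_ik_i$ the modularity matrix. A *maximizer* is a vector $\sigma\in\{\pm1\}^N$ that maximizes $\sigma^TQ\sigma$, with no constraint on the sizes of the two groups. Its *overlap* is $|\sum_i\tau_i\sigma_i|/N$. Below, "w.h.p." means with probability tending to one as $N\to\infty$.

Modularity *detects* at $\lambda$ if there is $\eta>0$ such that, for all large $c$, w.h.p. every maximizer has overlap at least $\eta$. It *fails* at $\lambda$ if, for every $\eta>0$ and all large $c$ depending on $\eta$, w.h.p. every maximizer has overlap at most $\eta$.

**Theorem.** *There is a number $\lambda_c\in[0,1]$, depending only on the law of $W$, such that modularity fails for $0<\lambda<\lambda_c$ and detects for $\lambda>\lambda_c$. Moreover:*

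*(a) $\lambda_c=1$ if $W$ is constant, and $\lambda_c<1$ otherwise.*

*(b) $\lambda_c=0$ if $\mathbb EW^{8/5}=\infty$, in particular for scale-free networks with $\gamma\le13/5$.*

*(c) $\lambda_c>0$ if $\mathbb EW^{12/7}<\infty$, in particular for scale-free networks with $\gamma>19/7$.*

We first state three general facts, proved in the Supplemental Material, and then apply them to the three cases.

Let $\mathcal Z$ be the set of nondecreasing right-continuous functions from $[0,1)$ to $[0,\infty)$. For $\mu\in\mathcal Z$, let $\psi=\psi^\mu$ solve the zero-temperature Parisi equation, written as
$$\psi_t+\tfrac12\psi_{xx}-\tfrac12\mu(t)(1-\psi_x^2)=0,\qquad\psi(1,x)=|x|.\tag{2}$$
Put $u=\psi_x$ and $C=\psi_{xx}$. Let $dY_t=\mu(t)u(t,Y_t)\,dt+dB_t$ with $Y_0=0$, where $B$ is a Brownian motion. Define
$$\kappa^\mu=C(0,0),\qquad f^\mu(t)=\mathbb E\,u(t,Y_t)^2 .$$
The Parisi functional of the network is
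$$\mathcal P(\zeta;h,\theta)=\mathbb E\left[\sqrt W\,\psi^{\sqrt W\zeta}\Big(0,\frac{hW+\theta}{\sqrt W}\Big)\right]+\frac12\int_0^1(1-t)\zeta(t)\,dt,\qquad \zeta\in\mathcal Z.\tag{3}$$
Thus a node of weight $w$ sees the order parameter $\mu=\sqrt w\,\zeta$. We write $\kappa_w$ and $f_w$ for its $\kappa$ and $f$.

**Proposition 1.** *There is a minimizer $\zeta$ of $\mathcal P(\cdot\,;0,0)$ such that modularity fails for $0<\lambda<1/\chi$ and detects for $\lambda>1/\chi$, where*
$$\chi=\mathbb E\big[W^{3/2}\kappa_W\big]\in(0,\infty].\tag{4}$$

We therefore set $\lambda_c=1/\chi$. If $\kappa_w$ were bounded above and below, $\chi$ would diverge exactly for $\gamma\le5/2$. But $\kappa_w$ grows with $w$, at a rate set by $\zeta$ near $t=0$, and the hubs in turn shape $\zeta$ there. The following sum rule controls this feedback.

**Proposition 2.** *Every minimizer of $\mathcal P(\cdot\,;0,0)$ satisfies*
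$$\mathbb E\big[Wf_W(t)\big]=t\qquad\text{for all }t\in[0,1).\tag{5}$$

**Lemma 3.** *For every $\mu\in\mathcal Z$ and $t\in(0,1)$:*

*(i) $C(0,\cdot)$ is even, nonnegative and nonincreasing in $|x|$, and $\kappa>0$.*

*(ii) $\kappa^{-2}\le\mu(t)^{-2}+2t$.*

*(iii) If $2\kappa^2t<1$, then $f'(t)\le\kappa^2p(2\kappa^2t)$, where $p(x)=\frac45(1-x)^{-1/2}+\frac15(1-x)^2$.*

*(iv) The function $\Delta(t)=f'(t)-f(t)/t+2\mu(t)\kappa$ is nonnegative, and $\liminf_{t\to0}\Delta(t)/t^2>0$.*

*(v) $\kappa^\mu\le\kappa^{m\mu}\le m\kappa^\mu$ for $m\ge1$.*

*(vi) $f'$ is convex on every open interval on which $\mu$ is constant.*

Part (vi) is the key to Proposition 2. For later use, note that
$$p(x)=1+\tfrac12x^2+\sum_{j\ge3}p_jx^j,\qquad 0\le p_j\le\tfrac14,\qquad \int_0^1p=\tfrac53 .\tag{6}$$
Part (iii) and $f\le1$ then give $f(t)\le2\kappa^2t$ for all $t$.

Each $f_w$ is nondecreasing and continuously differentiable, with $f_w(0)=0$ and $f_w'(0)=\kappa_w^2$. Fatou's lemma, applied to difference quotients of Eq. (5), gives $\mathbb E[Wf_W'(t)]\le1$ for all $t\ge0$. At $t=0$, dominated convergence gives equality. Hence
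$$\mathbb E\big[Wf'_W(t)\big]\le1,\qquad\mathbb E\big[W\kappa_W^2\big]=1 .\tag{7}$$

*Poissonian and heterogeneous networks.* Let $\xi=\sqrt W\kappa_W$, so that $\mathbb E\xi^2=1$ and $\chi=\mathbb E[W\xi]$. If $W$ is constant, then $\xi=\chi=1$.

In general, Lemma 3(v) shows that $\xi$ is a strictly increasing function of $W$, and that $W/\xi$ is nondecreasing. Apply Chebyshev's association inequality to these two functions, under the law of $W$ tilted by $\xi$. This gives
$$\mathbb E[\xi]\;\mathbb E[W\xi]\ge\mathbb E[\xi^2]\;\mathbb E[W]=1 .$$
So $\lambda_c\le\mathbb E\xi$, which is less than 1 unless $W$ is constant. This proves (a).

*Scale-free networks with $\gamma\le13/5$.* We show that $\chi<\infty$ implies $\mathbb EW^{8/5}<\infty$. By Eqs. (5) and (7),
$$\mathbb E\big[W\Delta_W(t)\big]\le2\chi\,\zeta(t).$$
Lemma 3(iv) and Fatou's lemma then give $a>0$ such that $\zeta(t)\ge at^2$ for all small $t$. For large $w$, apply Lemma 3(ii) with $t=w^{-1/5}$:
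$$\kappa_w^{-2}\le\frac1{wa^2t^4}+2t=(a^{-2}+2)\,w^{-1/5}.$$
Thus $w^{3/2}\kappa_w$ is at least a constant times $w^{8/5}$, and Eq. (4) forces $\mathbb EW^{8/5}<\infty$. This proves (b).

*Scale-free networks with $\gamma>19/7$.* Define $F(x)=\int_0^x(p-1)$ for $x<1$, and $F(x)=2-x$ for $x\ge1$. Put $\nu=2\kappa_W^2$. Lemma 3(iii) and $f\le1$ give $2f_W(t)-\nu t\le F(\nu t)$. By Eqs. (5) and (7),
$$\mathbb E\big[WF(\nu t)\big]\ge0\qquad(0<t<1).\tag{8}$$
Let $I(x)=\int_x^\infty F(y)y^{-8/3}dy$. By Eq. (6),
$$I(0)\le\frac18+\frac14\sum_{j\ge3}\frac1{j^2-1}+\frac65-\frac32=-\frac{17}{240}.$$
Since $F\ge0$ on $[0,2]$ and $F<0$ beyond 2, it follows that $I<0$ everywhere. Since $F(y)\ge-y$, we also have $|I(x)|\le\frac32x^{-2/3}$.

Multiply Eq. (8) by $t^{-8/3}$ and integrate over $(\delta,1)$. The result is
$$\mathbb E\big[W\nu^{5/3}|I(\nu\delta)|\big]\le\mathbb E\big[W\nu^{5/3}|I(\nu)|\big]\le\tfrac32\,\mathbb E[W\nu]=3 .$$
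Letting $\delta\to0$, Fatou's lemma gives $\mathbb E[W\kappa_W^{10/3}]\le14$, whatever the law of $W$. Hölder's inequality now yields
$$\chi\le\big(\mathbb E[W\kappa_W^{10/3}]\big)^{3/10}\big(\mathbb EW^{12/7}\big)^{7/10}\le3\,\big(\mathbb EW^{12/7}\big)^{7/10}.\tag{9}$$
This proves (c) and completes the proof of the Theorem. ∎

In summary, for two groups and large average degree, the two main predictions of [5] hold for the exact maximizer in the ensemble (1). Heterogeneity always lowers the threshold, and a sufficiently heavy tail removes it on the scale $\sqrt c$. However, the threshold is still absent at $\gamma=2.6$, so $5/2$ is not the boundary.

The boundary is not 3 either. An observer who knows the weights can keep only the nodes of weight at most $K$, and detect their communities once $\lambda^2\,\mathbb E[W^2;W\le K]>1$ [7]. For $19/7<\gamma\le3$ this succeeds at every $\lambda>0$ if $K$ is large, while modularity fails on a whole interval of $\lambda$.

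We have not decided the exponents in $(13/5,19/7]$. The Theorem also does not address a fixed average degree, or partitions into more than two groups.

---

# Supplemental Material

## The Parisi equation

The facts in this subsection are standard; see [14,15,18]. By the *smooth case* we mean that $\mu$ takes finitely many values and that the terminal condition in Eq. (2) is $\beta^{-1}\log\cosh\beta x$, with $\beta>\max\mu$. The equation is then solved by Cole–Hopf transforms.

The comparison principle gives $|u|\le1$ and
$$|x|-\beta^{-1}\log2\le\psi\le|x|+\sqrt{1-t}.\tag{S1}$$
Hence, on $[0,T]\times\mathbb R$ with $T<1$, two such solutions differ by at most
$$\sqrt{1-T}+\frac{\log2}{\min(\beta,\beta')}+\frac12\int_0^T|\mu-\mu'| .$$
Letting $\beta\to\infty$ defines $\psi^\mu$ for every $\mu\in\mathcal Z$, continuously for the topology of $L^1_{loc}[0,1)$.

The function $u$ solves $u_t+\frac12u_{xx}+\mu uu_x=0$. Interior estimates bound each of its $x$-derivatives on $[0,T]\times\mathbb R$ in terms of $T$ and $\mu(\frac{1+T}2)$. These derivatives are therefore Lipschitz in $t$ and converge uniformly along approximations. By Gronwall's inequality $Y$ converges too.

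Along $Y$, Itô's formula gives $du=C\,dB$ and $dC=-\mu C^2dt+C_x\,dB$. Thus
$$f'=\mathbb EC^2,\qquad f''=\mathbb E\big[C_x^2-2\mu C^3\big]\ \text{ a.e.},\qquad\mathbb EC\le\kappa .\tag{S2}$$
Linearizing Eq. (2) in a bounded direction $\phi$ gives
$$\partial_s\psi^{\mu+s\phi}(0,0)=-\frac12\int_0^1\phi\,(1-f^{\mu+s\phi})\,dt .\tag{S3}$$
Once integrated in $s$, this identity passes from the smooth case to the limit by bounded convergence.

## Shape of the solution

In this subsection we work in the smooth case. Then $C>0$, and $|\partial_x^jC|\le K_jC$ for every $j$. Indeed, this bound holds at $t=1$. By induction on $j$, $\partial_x^jC$ solves a linear parabolic equation with bounded coefficients and a source of size $O(C)$, so it can be compared with a multiple of $e^{K(1-t)}C$.

Consequently the following functions are bounded, as are their $x$-derivatives:
$$z=-\frac{C_x}{2C},\qquad e=z-\mu u,\qquad y=\mu C,\qquad J=e_x,\qquad Z=z_x=y+J .$$
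Let $\rho$ be the density of $Y_t$, and put $V=\mu u-\rho_x/\rho$.

Apart from the monotonicity of $V/u$, the next two lemmas come from [14,15]. We include short proofs.

**Lemma S1.** *For $x\ge0$ we have $J\ge0$ and $-2zJ\le J_x\le zJ$.*

*Proof.* Consider an interval on which $\mu$ is constant. There $u_t=Ce$. The operator $D=\partial_t-e\partial_x$ satisfies $D\partial_x=\partial_xD+J\partial_x$. Hence
$$DC=JC,\qquad Dz=zJ-\tfrac12J_x,\qquad DJ=(2J+y)J+zJ_x-\tfrac12J_{xx}.\tag{S4}$$
With $\mathcal L=-\partial_t-\frac12\partial_x^2+(z+e)\partial_x$, the last two identities read $\mathcal Lz=2yz$ and $\mathcal LJ=-(2J+y)J$. For $P_\alpha=J_x+\alpha zJ$ they give
$$\mathcal LP_\alpha=-\big[(\alpha+2)Z+4J\big]P_\alpha+zJ\big[(\alpha+1)(\alpha+2)y+\alpha(\alpha+4)J\big].$$
When $t$ decreases across a jump of $\mu$ of size $\delta$, $J$ changes by $\delta C$ and $P_\alpha$ by $(\alpha-2)\delta zC$. At $t=1$ we have $J=(\beta-\mu)C$ and $P_\alpha=(\alpha-2)zJ$.

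The maximum principle first gives $J\ge0$, and hence $z\ge e\ge0$ for $x\ge0$. The function $P_\alpha$ vanishes at $x=0$. Its source term is nonnegative for $\alpha=2$ and nonpositive for $\alpha=-1$. The maximum principle on the half-line gives $P_2\ge0$ and $P_{-1}\le0$. ∎

In particular $C$ is nonincreasing for $x\ge0$. Since $de/du=J/C$ and $(J/C)_x=P_2/C$, the function $e$ is convex in the variable $u\in[0,1)$. For $x\ge0$ we conclude that
$$0\le e\le z,\qquad e/u\text{ and }z/u\text{ are nondecreasing},\qquad Z_x\le zZ .\tag{S5}$$

**Lemma S2.** *For $t>0$ and $x\ge0$ we have $V_{xx}\le0$ and $V_x\ge1/t$, and $V/u$ is nondecreasing.*

*Proof.* Between jumps of $\mu$, the function $\rho e^{-\mu\psi}$ solves the heat equation up to a factor depending only on $t$. So $V_t=\frac12V_{xx}-VV_x$. Before the first jump $V=x/t$, and all three claims hold because $u$ is concave for $x\ge0$. A jump of size $\delta$ adds $\delta u$ to $V$, which preserves them. It remains to treat an interval starting at a jump $t_0>0$.

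On such an interval, the ratio of $\rho e^{-\mu\psi}$ to the Gaussian density of variance $t$ is, up to a factor depending on $t$, a Gaussian average of the same ratio at time $t_0$, centered at $t_0x/t$. By induction over the jumps, $V-x/t$ and its $x$-derivatives are bounded.

The odd function $n=V_{xx}$ solves $n_t=\frac12n_{xx}-Vn_x-3V_xn$, so it stays nonpositive for $x\ge0$. Then $V-x/t$ is concave and bounded on the half-line, and hence nondecreasing.

The smooth even function $v=V/u$ solves
$$v_t=\tfrac12v_{xx}+(C/u-V)v_x-rv-Cv^2,\qquad r=C(z+e)/u\ge0 .$$
We have $\frac d{du}[C(z+e)]=(Z-2z^2)+(J-2ze)$, which is nonincreasing by Lemma S1 and Eq. (S5). Thus $C(z+e)$ is concave in $u$ and vanishes at $u=0$, so $r_x\le0$. The function $g=v_x$ solves
$$g_t=\tfrac12g_{xx}+(C/u-V)g_x+\big[(C/u-V)_x-r-2Cv\big]g-r_xv-C_xv^2 .$$
For $x>0$ the bracket is negative and the last two terms are nonnegative. Also $g(t,0)=0$. For large $x$, $g=(V_xu-VC)/u^2$ is positive uniformly in $t$, because $xC\le2(1-u(t,x/2))\to0$.

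If $g$ took a negative value, it would therefore have a negative minimum at some $x>0$ and $t>t_0$. At that point the left side of the equation is at most zero and the right side is positive. Hence $g\ge0$. ∎

## Proof of Lemma 3

Except for the $\liminf$ in (iv), it suffices to argue in the smooth case and pass to the limit. The approximating step functions can be chosen to agree with $\mu$ at a given time, or on a given compact interval of constancy. A subscript 0 denotes the value at $x=0$.

**(i)** Monotonicity was shown above. Since $\int C\,dx=2$, we have $\kappa>0$.

**(ii)** We have $dC/du=-2z$, and $z/u\ge Z_0/C_0\ge\mu$ by Eq. (S5). Therefore
$$C_0=2\int_0^1z\,du\ \ge\ Z_0/C_0\ \ge\ \mu .\tag{S6}$$
By Eq. (S4), $C_0'=J_0C_0\le C_0^3$. So $C_0^{-2}+2t$ is nondecreasing, and
$$\kappa^{-2}\le C_0(t)^{-2}+2t\le\mu(t)^{-2}+2t .\tag{S7}$$

**(iii)** By Eq. (S5), $Z-z^2\le Z_0$. Hence $(z^2C)_x=2zC(Z-z^2)\le-Z_0C_x$ for $x\ge0$. Integrating from 0 gives
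$$C_x^2\le4Z_0\,C\,(C_0-C).\tag{S8}$$
Put $s=2\kappa^2t<1$. Equations (S6) and (S7) give $Z_0\le C_0^2\le\kappa^2/(1-s)$. By Eqs. (S2) and (S8), the function $g(s)=f'(t)/\kappa^2$ satisfies
$$g'\le\frac2{1-s}\Big[(1-s)^{-1/2}-g\Big],\qquad g(0)=1 .$$
The function $p$ solves the corresponding equation, so $g\le p$.

**(iv)** Put $\varphi=u/x-C$, so that $C^2-\varphi^2=(u^2/x)_x$. Integrate this identity against $\rho$ by parts, as in the proof of Hardy's inequality. Using $V/x\ge1/t$ and $u^3/x\le C+\varphi$, we get
$$f'=\mathbb E\varphi^2+\mathbb E\Big[\frac{u^2}{Y_t}(V-\mu u)\Big]\ge\mathbb E\varphi^2+\frac ft-\mu\,\mathbb E[C+\varphi]\ge\frac ft+\frac12\mathbb E\varphi^2-\mu\kappa-\frac{\mu^2}2 .$$
The final inequality passes to general $\mu$.

If $\mu^2t\le1$, part (ii) gives $\mu\le\sqrt3\,\kappa$, and so $\Delta\ge\frac12\mathbb E\varphi^2$. If $\mu^2t>1$, part (ii) gives $2\mu\kappa\ge1/t\ge f/t$, and so $\Delta\ge0$.

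The first case applies for small $t$. Taylor expansion gives $\varphi=-\frac13C_{xx}(t,0)x^2+O(x^4)$, and $Y_t=B_t+O(t)$. Thus $\mathbb E\varphi^2/t^2\to\frac13C_{xx}(0,0)^2$.

Equation (S8) implies $C_x^2\le2|C_{xx}(t,0)|\,C_0$, which also passes to general $\mu$. So $C_{xx}(0,0)=0$ would make $C(0,\cdot)$ constant, contradicting $\int C\,dx=2$. The limit is therefore positive.

**(v)** Let $\tilde u$ correspond to $m\mu$, with the same $\beta$. For $x\ge0$ we have $\tilde u\tilde u_x\ge0$, so $\tilde u$ is a supersolution of $-u_t=\frac12u_{xx}+\mu uu_x$.

The function $\hat u(t,x)=\tilde u(t,x/m)$ satisfies
$$\tfrac12\hat u_{xx}+\mu\hat u\hat u_x=-\hat u_t/m^2\ge-\hat u_t,$$
because $\tilde u_t=\tilde C\tilde e\ge0$. It is thus a subsolution, with smaller terminal data. All three functions vanish at $x=0$. Hence $\hat u\le u\le\tilde u$ for $x\ge0$, and we compare the slopes at the origin.

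**(vi)** Let $\langle\cdot\rangle$ and Cov refer to the probability density on $x\ge0$ proportional to $\omega=C^2\rho$. Define
$$U=V+e,\qquad\Theta=2z^2-y,\qquad\Lambda=z^2+zU-J,$$
$$L=\tfrac12(z^2+y)-J,\qquad M=\tfrac12(U^2-V_x+z^2+y).$$
Since $(z^2+y)_x=2zJ$, Lemmas S1 and S2 show that all five functions are nondecreasing.

We first derive the covariance identity of Lopatto [14, Eq. (1.15)]. We have $-\omega_x/\omega=3z+U$. Integration by parts gives, for odd $g$,
$$\langle g_x\rangle=\langle g\,(3z+U)\rangle .\tag{S9}$$
There are no boundary terms here or below, because $\rho$ has Gaussian tails and the other factors grow at most polynomially. The choices $g=z$ and $g=zL$ give
$$\langle\Theta+\Lambda\rangle=0,\qquad\langle zL_x\rangle=\operatorname{Cov}(L,\Theta+\Lambda).\tag{S10}$$

The Fokker–Planck equation gives $D\log\rho=\frac12(U^2-V_x-z^2-y)$. Together with Eq. (S4), this yields
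$$\frac d{dt}\int\omega g=\int\omega\,(Dg+\ell g),\qquad\ell=D\log\omega-J=M-2L-J .$$
By Eq. (S2), $f'=\int_{\mathbb R}\omega$ and $f''=2\int_{\mathbb R}\omega\Theta$. In particular $\langle\ell\rangle=2\langle\Theta\rangle$. Equation (S4) gives $D\Theta=J\Theta+2zL_x$. Differentiating $f''$ and using Eq. (S10), we obtain
$$\frac{f'''}{2f'}=\langle\Theta\rangle\big(a+2\langle\Theta\rangle\big)+\operatorname{Cov}(\Theta,M)+2\operatorname{Cov}(\Lambda,L),\qquad a=\langle J\rangle\ge0 .\tag{S11}$$

Both covariances are nonnegative, so $f'''\ge0$ when $\langle\Theta\rangle\ge0$. This suffices for a single weight, but it is not preserved by averaging over weights. We must therefore also treat $\langle\Theta\rangle<0$. The first term of Eq. (S11) is always at least $-a^2/8$, so it is enough to show
$$\langle\Theta\rangle<0\quad\Longrightarrow\quad\operatorname{Cov}(\Theta,M)\ge a^2/5 .\tag{S12}$$

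The function $-y$ is nondecreasing. So is $2M-U^2-ze$, whose derivative is $-V_{xx}+\mu u^2(e/u)_x$. Hence
$$\operatorname{Cov}(\Theta,M)\ge\operatorname{Cov}(g_1,g_2),\qquad g_1=z^2,\quad g_2=U^2+ze .$$
Both $g_1/u^2$ and $g_2/u^2$ are nonnegative and nondecreasing, by Eq. (S5) and the monotonicity of $V/u$. Two applications of Chebyshev's inequality, under the measure tilted by $u^2$, give
$$\langle g_1g_2\rangle\ge\frac{\langle g_1\rangle\langle u^2g_2\rangle}{\langle u^2\rangle}\ge\frac{\langle u^4\rangle}{\langle u^2\rangle^2}\,\langle g_1\rangle\langle g_2\rangle .$$
The density of $u$ under $\langle\cdot\rangle$ is proportional to $C\rho$. It is nonincreasing, since $(\log C\rho)_x=-z-U$. So it is a mixture of uniform densities on intervals $[0,b]$, and Jensen's inequality gives $\langle u^4\rangle\ge\frac95\langle u^2\rangle^2$. Therefore
$$\operatorname{Cov}(\Theta,M)\ge\tfrac45\,\langle z^2\rangle\,\langle U^2+ze\rangle .$$

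Put $n=\langle zU\rangle$. We use three bounds:

- The Cauchy–Schwarz inequality gives $\langle z^2\rangle\langle U^2\rangle\ge n^2$.
- Equation (S10) and $\langle\Theta\rangle<0$ give $\langle z^2\rangle\ge a-n$.
- Equation (S9) with $g=e$, together with $e\le z$, gives $3\langle ze\rangle\ge a-n$.

Hence
$$\operatorname{Cov}(\Theta,M)\ge\tfrac45\Big[n^2+\tfrac13(a-n)_+^2\Big]\ge\frac{a^2}5 ,$$
the minimum being attained at $n=a/4$. This proves Eq. (S12) and the lemma. ∎

## Proof of the sum rule

Let $\zeta$ be a minimizer. Put
$$\Gamma(t)=\mathbb E[Wf_W(t)],\qquad\Psi(s)=\int_s^1(\Gamma(t)-t)\,dt .$$
By Eq. (S3) and dominated convergence, the derivative of $\mathcal P(\cdot\,;0,0)$ in an admissible bounded direction $\phi$ is $\frac12\int_0^1\phi(t)(\Gamma(t)-t)\,dt$.

The direction $\mathbf 1_{[s,1)}$ gives $\Psi\ge0$. The directions $-\min(\zeta,K)$, for $K>0$, give $\int\Psi\,d\zeta=0$, where $d\zeta$ has an atom of mass $\zeta(0)$ at the origin.

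Suppose that $\{\Psi>0\}$ has a component with endpoints $a<b$. Then $\zeta$ is constant on $(a,b)$. By Lemma 3(vi), $\mathbb E[Wf_W']$ is convex there. Its integral is an increment of $\Gamma$, so it is finite and continuous. Thus $\Psi''=1-\Gamma'$ exists and is concave on $(a,b)$.

We claim that $\Psi'(a)=\Psi'(b)=0$. At an endpoint inside $(0,1)$ this holds because $\Psi$ has a minimum. At 0 it holds because $\Gamma(0)=0$. At 1 we have $\Psi'(1-)=1-\Gamma(1-)\ge0$, while $\Psi\ge0=\Psi(1)$ forces the reverse inequality.

Since $\Psi(b)=0$, the function $\Psi''$ takes nonnegative values arbitrarily close to $b$. There are two cases.

- If $\Psi(a)=0$, the same is true near $a$. Concavity gives $\Psi''\ge0$ on $(a,b)$.
- If $\Psi(a)>0$, then $a=0$ and $\zeta=0$ on $[0,b)$. By Eq. (S2), $\Psi''$ is nonincreasing, so again $\Psi''\ge0$.

In both cases $\Psi'$ is monotone and vanishes at both ends. So $\Psi=\Psi(b)=0$ on $(a,b)$, a contradiction. Hence $\Psi\equiv0$, which is Proposition 2. ∎

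## From modularity to the Parisi functional

We now prove Proposition 1, following the methods of [11,12]. We condition on $(w,\tau)$. The terms $o(\cdot)$ refer to $N\to\infty$ at fixed $c$, in probability. The constants $K$ do not depend on $c$ or $N$.

*A comparison bound.* Let $\Phi(X)$ be the maximum of at most $2^N$ functions of the form $\sum_{i<j}X_{ij}v_iv_j+\text{const}$, with $v\in[-2,2]^N$. Let the $X_{ij}$ be independent and centered, and the $G_{ij}$ independent centered Gaussians. Then, for every $\beta>0$,
$$|\mathbb E\Phi(X)-\mathbb E\Phi(G)|\le K\Big[\frac N\beta+\beta\sum_{i<j}|\operatorname{Var}X_{ij}-\operatorname{Var}G_{ij}|+\beta^2\sum_{i<j}\mathbb E|X_{ij}|^3\Big].\tag{S13}$$
To see this, replace the maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$, whose second and third partial derivatives are $O(\beta)$ and $O(\beta^2)$. Replace the $X_{ij}$ one at a time by Gaussians of the same variance, and then interpolate the variances.

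*The ground state.* Let $g$ be a GOE matrix with off-diagonal variance 1, and put
$$H(v)=\frac1{2\sqrt N}\sum_{i,j}g_{ij}\sqrt{w_iw_j}\,v_iv_j,\qquad\mathcal E(h,\theta)=\min_{\zeta\in\mathcal Z}\mathcal P(\zeta;h,\theta).$$
The diagonal terms of $H$ contribute $o(N)$ on $[-2,2]^N$.

The minimum exists for the following reason. By Eq. (S1), the first term of Eq. (3) is nonnegative and continuous in $\zeta$. The second is lower semicontinuous and has compact sublevel sets, by Helly's theorem. Approximation from below shows that the minimum equals the infimum over step functions.

We claim that
$$\frac1N\,\mathbb E_g\max_\sigma\Big[H(\sigma)+\sum_i(hw_i+\theta)\tau_i\sigma_i\Big]\longrightarrow\mathcal E(h,\theta).\tag{S14}$$
The labels can be removed by the substitution $\sigma_i\to\tau_i\sigma_i$.

Suppose first that $W$ takes finitely many values $w_s$. Then $\beta H$ is a multi-species SK Hamiltonian with the nonnegative definite variance matrix $(\beta^2w_sw_{s'}/2)$. We use the Parisi formula [16, Theorem 1]. It allows species-dependent fields, as noted there; see also [17, Theorem 1.1]. Because the matrix has rank one, the functional depends on the species overlaps only through their weighted average, which is our variable $t$.

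In our notation, the formula states that the limit of $(\beta N)^{-1}\mathbb E\log\sum_\sigma e^{\beta[\cdots]}$ is the infimum of Eq. (3) over step functions $\zeta\le\beta$, with the terminal condition for weight $w$ replaced by $(\beta\sqrt w)^{-1}\log2\cosh(\beta\sqrt w\,x)$. This replacement changes $\mathcal P$ by at most $\beta^{-1}\log2$. Letting $\beta\to\infty$ gives Eq. (S14).

For general $W$, take finitely valued conditional expectations $W_n\to W$ in $L^1$. By Eq. (S13), the left side of Eq. (S14) changes asymptotically by $O(\sqrt{\mathbb E|W-W_n|})$. By Eq. (S1) and uniform integrability, the first term of Eq. (3) converges uniformly on compact subsets of $\mathcal Z$. So the minima converge too, and the claim follows.

*The modularity matrix.* Define
$$R(\sigma)=\frac1N\sum_iw_i\tau_i\sigma_i,\qquad b(\sigma)=\frac{\sum_iw_i\sigma_i}{\sum_iw_i},\qquad\bar\sigma=\sigma-b(\sigma)\mathbf 1,\qquad X=A-\mathbb EA .$$
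Since $\mathbb EW<\infty$, we have $\sum_iw_i^2=o(N^2)$ and $\sum_{i<j}\min(\tilde p_{ij},\tilde p_{ij}^2)=o(N)$. So the diagonal and the truncation in Eq. (1) are negligible. Also $\sum_iw_i\tau_i=o(N)$. Bernstein's inequality and a union bound show that, w.h.p., $|x^TXx'|\le K\sqrt c\,N$ for all $x,x'\in[-2,2]^N$.

Because $Q\mathbf 1=0$,
$$\sigma^TQ\sigma=\bar\sigma^TA\bar\sigma-\frac{(\mathbf 1^TA\bar\sigma)^2}{\mathbf 1^TA\mathbf 1}.$$
Since $\sum_iw_i\bar\sigma_i=0$, we have $|\mathbf 1^TA\bar\sigma|\le K\sqrt c\,N$, while $\mathbf 1^TA\mathbf 1=cN+o(N)$. Hence, w.h.p. and uniformly in $\sigma$,
$$\frac{\sigma^TQ\sigma}{2\sqrt c\,N}=\frac1N\sum_{i<j}\frac{X_{ij}}{\sqrt c}\,\bar\sigma_i\bar\sigma_j+\frac\lambda2R(\sigma)^2+O(c^{-1/2}).$$

For a set $S$ of configurations depending only on $(w,\tau)$, let
$$\mathcal M(S)=\mathbb E_g\max_{\sigma\in S}\Big[\frac{H(\sigma)}N+\frac\lambda2R(\sigma)^2\Big].$$
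Define $\bar{\mathcal M}(S)$ in the same way, with $H(\bar\sigma)$ in place of $H(\sigma)$.

Apply Eq. (S13) to $X/\sqrt c$ with $\beta=c^{1/6}$. Both sums in it are at most $KN/\sqrt c+o(N)$. By the Efron–Stein inequality, $\Phi(X/\sqrt c)$ has variance $O(N)$. So, w.h.p.,
$$\Big|\max_{\sigma\in S}\frac{\sigma^TQ\sigma}{2\sqrt c\,N}-\bar{\mathcal M}(S)\Big|\le Kc^{-1/6}.\tag{S15}$$

*Unbalanced partitions.* Let $\Pi$ be the orthogonal projection onto the complement of the vector $(\sqrt{w_i})$. It maps $(\sqrt{w_i}\sigma_i)$ to $(\sqrt{w_i}\bar\sigma_i)$. Hence $H(\bar\sigma)=\mathbb E[H(\sigma)\mid\Pi g\Pi]$, and Jensen's inequality gives $\bar{\mathcal M}(S)\le\mathcal M(S)$.

For the full cube $\Sigma=\{\pm1\}^N$ the two agree up to $o(1)$. To see this, let $\sigma^*$ attain the maximum in $\mathcal M(\Sigma)$. Up to sign, $(\tau_i\sigma^*_i)$ is a function of $w$ and $(\tau_i\tau_jg_{ij})$, which are independent of $\tau$. Averaging over $\tau$ gives
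$$\mathbb E\,b(\sigma^*)^2=\frac{\sum_iw_i^2}{(\sum_iw_i)^2}\to0 .$$
Since $|H(\bar\sigma^*)-H(\sigma^*)|\le K|b(\sigma^*)|\sqrt N\,\|g\|_{op}$, the difference is $o(N)$ in mean.

Now write $\lambda R^2/2=\max_h(hR-h^2/2\lambda)$. The optimal $h=\lambda R$ lies in a bounded interval. Gaussian concentration and a finite net let us exchange $\max_h$ with $\mathbb E_g$. By Eq. (S14),
$$\bar{\mathcal M}(\Sigma)\longrightarrow\mathcal E^*=\sup_h\Big[\mathcal E(h,0)-\frac{h^2}{2\lambda}\Big].$$
In view of Eq. (S15), we have the following criterion. *If $\mathcal M(S)\le\mathcal E^*-\delta+o(1)$ for some fixed $\delta>0$, then for all large $c$, w.h.p., $S$ contains no maximizer.*

*The susceptibility.* Take $h_n\downarrow0$ and minimizers $\zeta_n$ of $\mathcal P(\cdot\,;h_n,0)$. By compactness and lower semicontinuity, a subsequence converges to a minimizer $\zeta$ of $\mathcal P(\cdot\,;0,0)$. We define $\chi$ with this $\zeta$.

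We have $\mathcal E(h_n,0)-\mathcal E(0,0)\ge\mathcal P(\zeta_n;h_n,0)-\mathcal P(\zeta_n;0,0)$. Taylor expansion and Fatou's lemma give, along the subsequence,
$$\liminf_n\frac{\mathcal E(h_n,0)-\mathcal E(0,0)}{h_n^2}\ge\frac\chi2 .\tag{S16}$$
In the other direction, using $\zeta$ as a trial function together with Lemma 3(i) gives
$$\mathcal E(h,\theta)\le\mathcal E(0,0)+\frac\chi2\Big(|h|+\frac{|\theta|}{w_0}\Big)^2 .\tag{S17}$$

*Failure for $\lambda\chi<1$.* Let $S$ be the set of configurations with overlap at least $\eta$. By the symmetry $\sigma\to-\sigma$, we may assume $\sum_i\tau_i\sigma_i\ge\eta N$. For $\theta>0$, Eqs. (S14) and (S17) give
$$\mathcal M(S)\le\sup_h\Big[\mathcal E(h,\theta)-\frac{h^2}{2\lambda}\Big]-\theta\eta+o(1)\le\mathcal E(0,0)+K\theta^2-\theta\eta+o(1).$$
Since $\mathcal E(0,0)\le\mathcal E^*$, the criterion applies for small $\theta$.

*Detection for $\lambda\chi>1$.* By Eq. (S16), $\mathcal E^*>\mathcal E(0,0)$. Fix $h_0>0$ with $\mathcal E(0,0)+2h_0<\mathcal E^*$, and put
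$$\theta=\tfrac12h_0w_0,\qquad\eta=\tfrac18\min\big(\tfrac12h_0\sqrt{w_0},\,2\big).$$
Let $S$ be the set of configurations with overlap at most $\eta$. By symmetry we may assume $R\ge0$, so
$$\mathcal M(S)\le\sup_{h\ge0}\Big[\mathcal E(h,-\theta)+\theta\eta-\frac{h^2}{2\lambda}\Big]+o(1).$$
The function $\mathcal E$ is 1-Lipschitz in each argument. For $h\le h_0$, the bracket is therefore at most $\mathcal E(0,0)+2h_0$.

For every $\mu$, Eq. (S1) and the convexity of $\psi$ give $u(0,2)\ge\frac12$. Lemma 3(i) then gives $u(0,x)\ge\frac14\min(x,2)$ for $x\ge0$. For $h\ge h_0$ we have $(hW-\theta)/\sqrt W\ge\frac12h_0\sqrt{w_0}$. Using the minimizer at $(h,0)$ as a trial function, we get
$$\mathcal E(h,-\theta)\le\mathcal E(h,0)-2\theta\eta .$$
For $h\ge h_0$ the bracket is thus at most $\mathcal E^*-\theta\eta$. The criterion applies, and Proposition 1 is proved. ∎
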